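\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wid}{\operatorname{width}}

\begin{document}

\title{Optimal Convergence Exponents of Set-Membership Observers for Linear Systems with Unknown Exogenous Inputs and Random Ellipsoidal Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety monitoring calls for state estimates that are both guaranteed and accurate. We determine how accurate a guaranteed estimate can be for a strictly proper linear time-invariant system that is driven by an arbitrary bounded input and sampled with period $h$ over a fixed horizon. The sensor noise is independent across samples, with a density bounded above and away from zero on a known ellipsoid. We give an observer whose width in any fixed direction $c$ is, with high probability, at most $h^{\kappa(c)}$ up to logarithmic factors. If the input and the initial state stay a fixed distance inside their bounds, no guaranteed observer has a better exponent. The rational number $\kappa(c)$ is computed by a finite algorithm, and it is positive exactly for the strongly observable state functionals. No linear estimator has a better exponent for its worst-case root-mean-square error, and linear estimators are worse by a power of $h$ unless $\kappa(c)$ is $0$ or $1/2$.
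\end{abstract}

\section{Introduction}

A set-membership observer returns a set that is certain to contain the state, whatever the unknown-but-bounded inputs do \cite{schweppe,br}. Such a guarantee is useful in fault diagnosis and secure control only when the set is small. It is therefore natural to ask how small the set can be made, and how the answer depends on the structure of the system.

\textit{Related works:} Jesse, Sun and Hwang \cite{jsh} use Molinari's decomposition \cite{molinari} to separate a strongly observable subsystem from a weakly unobservable one. They estimate the former by differentiating the output, which requires smooth unknown signals. They enclose the latter in an ellipsoid and give conditions for the combined set to stay bounded. Exact set recursions and their stability are treated in \cite{hill,cong}. When bounded noise is added to the output, the worst-case error of a differentiator is governed by a power of the noise bound \cite{levant,vk}, and faster sampling does not remove it.

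Random noise behaves differently. Membership sets for a finite-dimensional parameter shrink to a point when the noise visits the boundary of its range \cite{bai}, and rates are available for linear and nonlinear identification \cite{li,xu,musavi}. These results do not cover an unknown input, which contributes infinitely many parameters. The closest work is on nonparametric regression and boundary estimation with irregular errors. There, a scalar function of smoothness $r$ is estimated from $N$ samples at the rate $N^{-r/(r+1)}$ \cite{kt,hvk,jmr}. The single-output case of our result is essentially that rate, and we do not claim it as new. We know of no corresponding result for multivariable systems.

\textit{Contributions:} We find the best convergence exponent, in every fixed direction, for every strictly proper linear time-invariant (LTI) system. The horizon is fixed, the sampling period $h$ tends to zero, and the noise is independent with a density comparable to the uniform density on a known ellipsoid. The input need not be smooth or random. The system need not be stable, observable, square or decouplable.

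The main finding is that such noise acts, up to logarithmic factors, like a \emph{worst-case} noise whose bounds along suitable output directions are $h^{\alpha_1},\dots,h^{\alpha_p}$. Algorithm~1 computes the directions and the exponents. They cannot be found one channel at a time, since uncertainty in a rapidly varying output slows the estimation of smoother ones. Theorem~\ref{thm:main} shows that a convex-programming observer attains the resulting rates. It also gives a matching lower bound for all guaranteed observers, when the input and the initial state stay strictly inside their bounds. In particular, the decomposition imposed by design in \cite{jsh} emerges from noisy data without differentiation. Theorem~\ref{thm:lin} shows that the guaranteed set is, up to logarithmic factors, never wider than the worst-case root-mean-square error of a linear observer.

Section II formulates the problem. Section III gives the observer and the decomposition that determines its accuracy. Section IV contains the analysis, Section V two examples, and Section VI the conclusion. The longer proofs are in the appendices.

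\section{Preliminaries and Problem Setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\partial$ for $d/dt$. Let $\mathcal E(a,Q)=\{a+Q^{1/2}g:|g|\le1\}$ and $\wid_c(X)=\max_Xc^Tx-\min_Xc^Tx$. The subvector $(z_j,\dots,z_p)$ is denoted by $z_{\ge j}$. The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a vector is the largest degree of its entries.

Consider the system
\begin{equation}\label{eq:sys}
\Sigma:\ \left\{\begin{aligned}\dot x(t)&=Ax(t)+Bw(t),&&0\le t\le T,\\ y_k&=Cx(t_k)+v_k,&&k=0,\dots,N,\end{aligned}\right.
\end{equation}
where $x\in\R^n$, $w\in\R^m$, $y_k\in\R^p$, $t_k=kh$ and $h=T/N$. The noise $v_k$ takes the place of the feedthrough term in \cite{jsh}.

\begin{assumption}\label{as:b}
The input is measurable with $|w(t)|\le1$. Moreover, $|v_k|\le1$ and $x(0)\in\mathcal E(\hat x_0,K_0)$, where $K_0\succ0$.
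\end{assumption}
Fixed nondegenerate ellipsoidal bounds on $w$ and $v_k$ reduce to this form by a change of coordinates.

\begin{assumption}\label{as:n}
The $v_k$ are independent. Their densities on the unit ball lie between two positive constants that do not depend on $k$ or $h$.
\end{assumption}

The next assumption is used only for the lower bound.
\begin{assumption}\label{as:m}
For some $\rho\in(0,1)$ independent of $h$, $|w(t)|\le\rho$ and $x(0)\in\mathcal E(\hat x_0,\rho^2K_0)$.
\end{assumption}

Throughout, $h$ is small and $L=\log(1/h)$. We write $X\lesssim Y$ for $X\le KY$, and $X\lessapprox Y$ for $X\le L^KY$. The constant $K$ may change from line to line. It may depend on the system, $T$, $c$, the constants in the assumptions and the order of a derivative, but not on $h$ or the signals.

Let $X_h$ be the set of terminal states compatible with the data and Assumption~\ref{as:b}. Every observer that is guaranteed under Assumption~\ref{as:b} returns a superset of $X_h$. Our objectives are to find the order of $\wid_c(X_h)$ as $h\to0$ and to design an observer that attains it.

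A \emph{trajectory} is a solution of $\dot\xi=A\xi+Bd$, $z=C\xi$ on $[0,T]$, regarded as a deviation from the true signals. It is \emph{consistent} if $|v_k-z(t_k)|\le1$ for all $k$. Thus $X_h-x(T)$ consists of the endpoints of consistent trajectories with $|w+d|\le1$ and $x(0)+\xi(0)\in\mathcal E(\hat x_0,K_0)$. Write $v_k=(1-\sigma_k)u_k$ with $|u_k|=1$ and $\sigma_k\in[0,1]$. Consistency implies
\begin{equation}\label{eq:nec}
-u_k^Tz(t_k)\le\sigma_k ,
\end{equation}
and expanding $|v_k-z(t_k)|^2$ shows that it is implied by
\begin{equation}\label{eq:suf}
|u_k^Tz(t_k)|\le\sigma_k/4,\qquad |z(t_k)|^2\le\sigma_k/2 .
\end{equation}

The weakly unobservable subspace $\mathcal V$ is the largest subspace of $\ker C$ with $A\mathcal V\subset\mathcal V+\operatorname{im}B$. It is invariant under $A+BF$ for some $F$. Its orthogonal complement is reached in finitely many steps by the recursion $\mathcal U\mapsto\operatorname{im}C^T+A^T(\mathcal U\cap\ker B^T)$, started at zero \cite{molinari,tsh}. Since $(A^Tg)^T\xi=\partial(g^T\xi)$ when $B^Tg=0$, each $c\perp\mathcal V$ has a polynomial row vector $\pi$ such that
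\begin{equation}\label{eq:mol}
c^T\xi=\pi(\partial)z\quad\text{on every trajectory.}
\end{equation}

\section{Observer Design}

We first define the observer. We then decompose the output space by time scale. This decomposition predicts the accuracy but is not needed to run the observer.

\subsection{Proposed Observer}

Let $Q=\int_0^he^{At}BB^Te^{A^Tt}dt$. The estimate $\hat X_h$ is the set of $x_N$ for which there exist $x_0,\dots,x_{N-1}$ with
\begin{equation}\label{eq:obs}
\begin{gathered}
x_0\in\mathcal E(\hat x_0,K_0),\qquad |y_k-Cx_k|\le1\quad(k\le N),\\
x_{k+1}-e^{Ah}x_k\in\mathcal E(0,hQ)\quad(k<N).
\end{gathered}
\end{equation}
The one-step ellipsoid is of the kind used for propagation in \cite{jsh}, but the intermediate state sets are not approximated. Each value of the support function of $\hat X_h$ is given by a second-order cone program of size $O(N)$.

\begin{proposition}[Guaranteed Enclosure]\label{prop:obs}
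Under Assumption~\ref{as:b}, $x(T)\in X_h\subset\hat X_h$. Every point of $\hat X_h-x(T)$ is the endpoint of a consistent trajectory with $|\xi(0)|,|d|\lesssim1$.
\end{proposition}
\begin{proof}
The set $\mathcal E(0,hQ)$ consists of the increments produced by inputs with $\int_0^h|w|^2\le h$. This gives the inclusion. Conversely, the minimum-energy input for such an increment has the form $B^Te^{-A^Tt}g$. By Lemma~\ref{lem:ode}(a) in Appendix~\ref{app:ode}, it is bounded by a constant. Concatenate these inputs and subtract the true signals.
\end{proof}

\subsection{System Decomposition}

Let $G(s)=C(sI-A)^{-1}B$. A rational input $d\in\R(s)^m$ has the responses $\xi=(sI-A)^{-1}Bd$ and $z=Gd$. In this way, any fixed linear combination of the entries of $\xi$ and $d$ is both a signal and a linear form on $\R(s)^m$. For $0<b<1$, the number $|f|_b=b^{-\deg f}$ measures the gain of $f\in\R(s)$ on the time scale $b$.

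Let $\zeta_1,\dots,\zeta_r$ be linear forms that include the $m$ coordinates of $d$. For each choice of $m$ independent forms among them, take the dual basis. We call the finitely many vectors so obtained \emph{elementary}. The next lemma is the usual maximal-minor argument.

\begin{lemma}\label{lem:cramer}
Fix $b\in(0,1)$ and weights $\lambda_i>0$, and let $\|d\|_b=\max_i|\zeta_i(d)|_b/\lambda_i$. For any linear form $\zeta$, the supremum $\mu$ of $|\zeta(d)|_b/\|d\|_b$ is attained at an elementary vector. Moreover,
\[
\zeta=\textstyle\sum_iR_i\zeta_i,\qquad |R_i|_b\lambda_i\le\mu ,
\]
where $(R_i)$ belongs to a finite list independent of $b$ and the weights.
\end{lemma}
\begin{proof}
Choose a set $I$ of $m$ indices that maximizes $|\det(\zeta_i)_{i\in I}|_b/\prod_I\lambda_i$, and let $(d^i)_{i\in I}$ be the dual basis. Cramer's rule gives $\|d^i\|_b=1/\lambda_i$. Take $R_i=\zeta(d^i)$ on $I$ and zero elsewhere. Since $|f+g|_b\le\max(|f|_b,|g|_b)$, we have $\mu=\max_I|R_i|_b\lambda_i$.
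\end{proof}

Algorithm~1 constructs an orthonormal basis $e_1,\dots,e_p$ of $\R^p$ and exponents $\alpha_j,\beta_j$. We use the coordinates $z_i=e_i^Tz$, and likewise for $u_k$. Define
\begin{align*}
\phi_j(d,\beta)&=\max\bigl(\{\beta\deg d\}\\
&\qquad\quad\cup\{\alpha_i+\beta\deg z_i:\ 1\le i\le j,\ z_i\ne0\}\bigr),\\
\bar\alpha_j(\beta)&=(1+\alpha_1+\dots+\alpha_{j-1}-\beta)/j .
\end{align*}

\begin{algorithm}
\caption{Output Directions and Exponents for System $\Sigma$}
\begin{algorithmic}[1]
\State Set $\alpha_0=0$ and $\beta_0=1$
\For{$j=1,\dots,p$}
\State Let $P_j$ project orthogonally onto $\{e_1,\dots,e_{j-1}\}^\perp$
\If{$P_jG=0$}
\State Set $\beta_j=0$ and pick a unit vector $e_j\in\operatorname{im}P_j$
\Else
\State Let $\beta_j$ be the largest $\beta\in[0,\beta_{j-1}]$ for which some $d$ has $\deg P_jGd=0$ and $\phi_{j-1}(d,\beta)\le\bar\alpha_j(\beta)$
\State For such a $d$, let $e_j$ be the direction of $(P_jGd)(\infty)$
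\EndIf
\State Set $\alpha_j=\bar\alpha_j(\beta_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{amplitude} and the \emph{time scale} of the $j$-th output are
\[
a_j=h^{\alpha_j},\qquad b_j=h^{\beta_j}.
\]

\begin{lemma}[System Decomposition]\label{lem:dec}
Algorithm~1 is well defined, and only elementary vectors, multiplied by powers of $s$, need to be tried. The exponents are rational, with $\frac12\le\alpha_1\le\dots\le\alpha_p\le1$ and $\frac12\ge\beta_1\ge\dots\ge\beta_p\ge0$. In addition:

(a) We have $a_jb_j\le a_i$ for $i>j$, and
\begin{equation}\label{eq:bal}
\frac{b_j}{h}\,a_j\prod_{i=1}^{j-1}\frac{a_j}{a_i}=1,\qquad
\Bigl(\frac{a_{j+1}}{a_j}\Bigr)^{j+1}=\frac{b_j}{b_{j+1}} .
\end{equation}

(b) If $\beta_j>0$, some rational input has $\deg z_j=0$, $\deg z_i\le-1$ for $i>j$, $a_j|d|_{b_j}\le1$, and $a_j|z_i|_{b_j}\le a_i$ for $i<j$.

(c) If $\beta_j<\beta_{j-1}$, each $z_l$ with $l\ge j$ satisfies a fixed relation $z_l=\sum_iR_i\zeta_i$. Here the $\zeta_i$ are the entries of $d$, with weight $\lambda_i=1$, and $z_1,\dots,z_{j-1}$, with weights $a_1,\dots,a_{j-1}$. Every nonzero $R_i$ has $\deg R_i\le-1$ and $b_j^{-\deg R_i}\lambda_i\le a_j$.
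\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\begin{remark}
The first identity in \eqref{eq:bal} counts useful samples. By \eqref{eq:nec}, a sample constrains $z_j$ to accuracy $a_j$ if $\sigma_k\lesssim a_j$ and $|u_{k,i}|\lesssim a_j/a_i$ for the less accurately known outputs $i<j$. An interval of length $b_j$ contains about one such sample.
\end{remark}

Finally, let $\mathcal V_l$ be the weakly unobservable subspace for the outputs $z_{l+1},\dots,z_p$, so that $\mathcal V_0=\mathcal V$ and $\mathcal V_p=\R^n$. For $c\ne0$, let $l(c)$ be the least $l$ with $c\not\perp\mathcal V_l$, and set
\begin{equation}\label{eq:kappa}
\kappa(c)=\min\Bigl\{\alpha_{l(c)},\ \inf_{\beta\ge0,\ \deg c^T\xi=0}\phi_p(d,\beta)\Bigr\},
\end{equation}
with $\inf\emptyset=\infty$. By Lemma~\ref{lem:cramer} and continuity at $\beta=0$, only finitely many $d$ need to be tried. Each has $\deg d\ge1$ and gives a linear program in $\beta$. Hence a nonempty infimum is attained, and $\kappa(c)\in[0,1]$ is rational.

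\section{Performance Analysis}

The first step is to show that the samples confine the output error to a shrinking box.

\begin{proposition}[Effective Noise Bound]\label{prop:up}
Under Assumption~\ref{as:n}, with probability $1-O(h)$, every consistent trajectory with $|d|\lesssim1$ satisfies $|z_j(t)|\lesssim La_j$ for all $j$ and $t$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

Next we solve the worst-case problem for this box. A \emph{test trajectory} of scale $b\in(0,1]$ is a smooth trajectory that vanishes for $t\le T-b$ if $b<1$, and that satisfies, for all $i$ and $k\ge0$,
\begin{equation}\label{eq:test}
|\xi(0)|,|d|\lesssim1,\quad |z_i^{(k)}|\lesssim a_ib^{-k},\quad |\dot z_i|\lesssim a_i/b_i .
\end{equation}

\begin{proposition}[Worst-Case Error]\label{prop:det}
Fix $c\ne0$.

(a) Every trajectory with $|\xi(0)|,|d|\le1$ and $|z_j|\le a_j$ for all $j$ has $|c^T\xi(T)|\lesssim Lh^{\kappa(c)}$.

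(b) Some test trajectory has $|c^T\xi(T)|\gtrsim h^{\kappa(c)}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

A test trajectory can violate polynomially many sample constraints, and rare groups of samples can be far more restrictive than typical ones. The following proposition is the main step. It shows that all the violations can be repaired without moving the endpoints.

\begin{proposition}[Repair of Test Trajectories]\label{prop:rep}
Under Assumption~\ref{as:n}, the following holds with probability $1-O(1/L)$. We have $\sigma_k\ge h/L$ for all $k$, and every test trajectory has the same initial and terminal states as a trajectory with
\[
|d|\lessapprox1,\quad |z|\lessapprox a_1,\quad |u_k^Tz(t_k)|\lessapprox\sigma_k\ \text{ for all }k .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\begin{theorem}[Optimal Convergence Exponent]\label{thm:main}
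Fix $c\ne0$. Under Assumptions~\ref{as:b} and~\ref{as:n}, with probability $1-O(h)$,
\[
\wid_c(\hat X_h)\lesssim L^2h^{\kappa(c)} .
\]
If Assumption~\ref{as:m} also holds, then with probability $1-O(1/L)$,
\[
\wid_c(X_h)\ge L^{-K}h^{\kappa(c)} ,
\]
and the same lower bound holds for every guaranteed observer. Both bounds hold on events that depend only on the noise, simultaneously for all permitted inputs and initial states. Finally, $\kappa(c)>0$ if and only if $c\perp\mathcal V$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:obs} and~\ref{prop:up}, each point of $\hat X_h-x(T)$ is the endpoint of a trajectory which, divided by $KL$, satisfies the hypotheses of Proposition~\ref{prop:det}(a). This gives the upper bound.

For the lower bound, repair the trajectory of Proposition~\ref{prop:det}(b) and multiply it by $L^{-K}$. Since $a_1^2\le h\le L\sigma_k$, condition \eqref{eq:suf} holds for large $K$. By Assumption~\ref{as:m}, the bounds on the input and the initial state hold too. The endpoint therefore lies in $X_h-x(T)$, as does zero.

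If $c\not\perp\mathcal V$, then $l(c)=0$ and $\kappa(c)=0$. If $c\perp\mathcal V$, then $\alpha_{l(c)}\ge\frac12$. A minimizer in \eqref{eq:kappa} with $\beta>0$ has $\phi_p\ge\beta$. One with $\beta=0$ has $z\ne0$ by \eqref{eq:mol}, so $\phi_p\ge\frac12$.
\end{proof}

\begin{remark}
For fixed $w$ and $x(0)$, let $X^\delta$ be the set of terminal states allowed by the input and initial bounds when $Cx(t)$ is known to within $\delta$ at all times. By weak compactness of the inputs, these compact sets decrease to the noise-free estimate $X^0\subset x(T)+\mathcal V$. Proposition~\ref{prop:up} gives $X^0\subset X_h\subset X^{KLa_1}$. Thus $X_h\to X^0$ in probability in the Hausdorff distance: the strongly observable part collapses to a point, and only the weakly unobservable part remains a set.
\end{remark}

\begin{remark}
By John's theorem, the minimum-volume ellipsoid around $\hat X_h$ is at most $n$ times wider in every direction. A single ellipsoidal estimate therefore attains all the exponents.
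\end{remark}

We now compare with linear observers, such as Kalman filters and high-gain observers with gains chosen in advance. Let $\mathcal R_h(c)$ be the infimum, over affine estimators $g+\sum_kg_k^Ty_k$ of $c^Tx(T)$, of the worst-case root-mean-square error. The worst case is taken over deterministic $w$ and $x(0)$ satisfying Assumption~\ref{as:b}.

\begin{theorem}[Comparison with Linear Observers]\label{thm:lin}
Under Assumption~\ref{as:n}, $\mathcal R_h(c)\gtrsim h^{\kappa(c)}$ for every $c\ne0$. If $\kappa(c)\notin\{0,\frac12\}$, then $\mathcal R_h(c)\gtrsim h^{\kappa(c)-\delta}$ for some $\delta>0$.
\end{theorem}
\begin{proof}
We use a one-dimensional subproblem, as in \cite{donoho}. Take a trajectory with $|\xi(0)|,|d|\lesssim1$ and $\sum_k|z(t_k)|^2\lesssim1$. A fixed multiple of it can be added to or subtracted from the solution with $w=0$ and $x(0)=\hat x_0$. If an estimator has worst-case error $R$, its bias gives $|c^T\xi(T)-\sum_kg_k^Tz(t_k)|\lesssim R$. The density bound makes the noise covariances uniformly positive definite, so its variance gives $\sum_k|g_k|^2\lesssim R^2$. Hence $|c^T\xi(T)|\lesssim R$.

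Test trajectories qualify because $a_1^2\le h$, and this proves the first claim. If $\kappa>\frac12$, use $\xi(t)=h^{1/2}e^{A(t-T)}c$ instead. If $0<\kappa<\frac12$, the minimum in \eqref{eq:kappa} is attained by some $d$ and $\beta>0$. Use the construction \eqref{eq:bump} in Appendix~\ref{app:det} with $(\kappa-\delta,\beta-\delta)$ in place of $(\kappa,\beta)$. The input stays bounded because $\deg d\ge1$. Also, $\sum_k|z(t_k)|^2\lesssim(h+h^{\beta-\delta})h^{-K\delta}\lesssim1$ for small $\delta$.
\end{proof}

\section{Numerical Examples}

We evaluate the exponents for a standard class of systems and for the aircraft model used in \cite{jsh}.

\subsection{Example 1: Systems with a Vector Relative Degree}

Suppose that, for some invertible $\Gamma$, the outputs $\tilde z=\Gamma z$ have vector relative degree $r_1\le\dots\le r_p$. That is, $\mathrm{diag}(s^{r_j})\Gamma G(s)$ is proper and has rank $p$ at infinity. The least degree of an input that produces $\tilde z$ is then $\max_j(r_j+\deg\tilde z_j)$. In step $j$ of Algorithm~1, an optimal choice for $\tilde z$ is the $j$-th unit vector. This gives
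\[
\alpha_j=\frac{1+\alpha_1+\dots+\alpha_{j-1}}{j+1/r_j},\qquad \beta_j=\frac{\alpha_j}{r_j}.
\]
For the state functional $\tilde z_j^{(k)}$ with $0\le k<r_j$, \eqref{eq:kappa} becomes
\[
\kappa=\min_{\beta\ge0}\max\{(r_j-k)\beta,\ \alpha_j-k\beta\}=\alpha_j(1-k/r_j).
\]
Equal relative degrees give the scalar value $(r-k)/(r+1)$. Unequal ones do not. A double integrator with a position sensor has exponents $2/3$ for position and $1/3$ for velocity. Now place an unrelated single integrator beside it, with the two sensor errors uniform on a disc. The exponents of the double integrator drop to $3/5$ and $3/10$.

\subsection{Example 2: Aircraft Dynamics}

Take the L-1011 model of \cite{jsh},
\begin{gather*}
A=\begin{bsmallmatrix}0&0&1&0&0\\0&-0.154&-0.0042&1.54&0\\0&0.249&-1&-5.2&0\\0.0386&-0.996&-0.003&-0.117&0\\0&0.5&0&0&-0.5\end{bsmallmatrix},\\
B=\begin{bsmallmatrix}0&0\\-0.744&-0.032\\0.337&-1.12\\0.02&0\\0&0\end{bsmallmatrix},\qquad
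C=\begin{bsmallmatrix}0&1&0&0&-1\\0&0&1&0&0\\0&0&0&1&0\end{bsmallmatrix},
\end{gather*}
with the zero row of its output matrix removed and its feedthrough replaced by sensor noise. The zero-output trajectories form a line of constant states, so $\dim\mathcal V=1$.

The matrix $CB$ has rank two, so $\alpha_1=\alpha_2=\frac12$ and $e_3\perp\operatorname{im}CB$. Explicitly, $e_3$ is parallel to $(0.0224,-0.00064,0.844064)$, and $e_3^TCAB\ne0$. In step three, the best input has $\deg d=2$ and $\deg(z_1,z_2)=1$. The condition is $\max\{2\beta,\frac12+\beta\}\le(2-\beta)/3$, so $\beta_3=\frac18$ and $\alpha_3=\frac58$.

Since $\deg(z_1,z_2)=\deg d-1$ for every $d\ne0$, we have $\kappa(c)\ge\frac12$ for all $c\perp\mathcal V$, and $\kappa(C^Te_3)=\frac58$. Up to logarithmic factors, the estimate lies within $h^{1/2}$ of a line, and one output combination is enclosed to within $h^{5/8}$. No linear estimator of that combination has worst-case error of order below $h^{1/2}$.

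\section{Conclusion}

We determined the convergence exponents of optimal set-membership estimation for strictly proper LTI systems with bounded unknown inputs and independent noise whose density is comparable to uniform on a known ellipsoid. A convex-programming observer attains them, and no linear estimator has a better exponent. The results concern a fixed horizon and a tight noise bound. We have not determined the logarithmic factors, the exponents for other noise shapes, or the best rates of nonlinear estimators that give no guarantee.

\appendices

\section{Two Facts on Differential Equations}\label{app:ode}

\begin{lemma}\label{lem:ode}
(a) Fix a monic polynomial $q$. On an interval $J$ of length $b\le1$, every solution of $q(\partial)f=0$ satisfies
\[
\sup_J|f|+b\sup_J|\dot f|\lesssim\Bigl(\frac1b\int_J|f|^2\Bigr)^{1/2}.
\]
There is also a kernel $\psi_b\in C_c^\infty(0,b)$ with $|\psi_b^{(k)}|\lesssim b^{-1-k}$ such that $\int\psi_b(t')f(t-t')dt'=f(t)$ for all solutions $f$.

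(b) Suppose that signals satisfy $\zeta=\sum_iR_i\zeta_i$ as linear forms. Let $q$ be a multiple of the product of $\det(sI-A)$ and the denominators of the $R_i$. On any interval $J\subset[0,T]$, every trajectory satisfies, in distributions,
\[
\zeta=f+\textstyle\sum_iR_i(\partial)\zeta_i,\qquad q(\partial)f=0 .
\]
Here the strictly proper part of $R_i$ acts by convolution from the left end of $J$. If $\deg R_i<0$, its kernel is $O(t^{-\deg R_i-1})$.
\end{lemma}
\begin{proof}
(a) Rescale $J$ to unit length. The rescaled equation and its fundamental solutions depend continuously on $b\in[0,1]$. By compactness, their Gram matrices are uniformly positive definite, both with weight one and with a fixed nonnegative bump function as weight. The first fact gives the inequality. For $\psi_b$, multiply the bump by the solution that represents endpoint evaluation in the weighted inner product, then reflect and rescale.

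(b) We have $\det(\partial I-A)\xi=\operatorname{adj}(\partial I-A)Bd$. Hence $q(\partial)\zeta=\sum_i(qR_i)(\partial)\zeta_i$, which is the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Since $\bar\alpha_j(\beta_{j-1})=\alpha_{j-1}$, we have $\alpha_j-\alpha_{j-1}=(\beta_{j-1}-\beta_j)/j\ge0$. With the definition of $\alpha_j$, this gives \eqref{eq:bal}. It also shows that $a_jb_j$ is nondecreasing in $j$, which completes (a). The bound $\alpha_j\le1$ follows by induction.

Suppose that $P_jG\ne0$, so that $\beta_{j-1}>0$ by induction. Every $d$ with $\deg P_jGd=0$ satisfies the inequality of Algorithm~1 strictly at $\beta=0$, and hence for small $\beta>0$. For $b=h^\beta<1$ and the weights in (c), we have $\|d\|_b=h^{-\phi_{j-1}(d,\beta)}$. Lemma~\ref{lem:cramer}, applied to the rows of $P_jG$, reduces the search to elementary vectors. Each gives a piecewise linear inequality with rational coefficients. Thus $\beta_j$ exists, and it is positive and rational. Strict properness gives $\deg d\ge1$, so $\beta_1\le1-\beta_1$. Part (b) restates the choice of $d$ and $e_j$.

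In (c), if $\beta_j=0$, take all $R_i=0$. Otherwise, maximality gives $\phi_{j-1}(d,\beta)>\bar\alpha_j(\beta)$ whenever $\deg P_jGd=0$ and $\beta_j<\beta\le\beta_{j-1}$. Let $\beta\downarrow\beta_j$ and rescale $d$ by powers of $s$. We obtain $|z_l|_{b_j}\le a_j\|d\|_{b_j}$ for all $d$ and $l\ge j$. Lemma~\ref{lem:cramer} supplies the relation. Every weight exceeds $a_j$, so $\deg R_i\le-1$. All these inequalities compare powers of $h$, so one relation serves for all $h$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

We prove $|z_{\ge j}|\lesssim La_j$ by induction on $j$. If $\beta_j=\beta_{j-1}$, then $a_j=a_{j-1}$ and there is nothing to prove. Otherwise, divide $[0,T]$ into $\lceil T/b_j\rceil$ equal intervals $J$. By Lemma~\ref{lem:dec}(c), Lemma~\ref{lem:ode}(b) and the induction hypothesis, on each $J$,
\begin{equation}\label{eq:loc}
z_{\ge j}=f+O(La_j),\qquad q(\partial)f=0 .
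\end{equation}
Let $\bar f=\max_J|f|$. By Lemma~\ref{lem:ode}(a), we can divide $J$ into a fixed number of equal cells such that every solution $f$ varies by at most $\bar f/8$ on each cell.

Fix a finite $\frac18$-net of the unit sphere in $\R^{p-j+1}$. For $\theta$ in the net, call sample $k$ \emph{useful for} $\theta$ if
\[
\sigma_k\le KLa_j,\quad |u_{k,i}|\le a_j/a_i\ \ (i<j),\quad |u_{k,\ge j}+\theta|\le\tfrac18 .
\]
By Assumption~\ref{as:n} and \eqref{eq:bal}, this has probability at least a fixed multiple of $KLh/b_j$. Each cell contains $\gtrsim b_j/h$ samples. For large $K$, independence and a union bound show that, with probability $1-O(h)$, every cell contains a useful sample for every $\theta$.

Assume this event and $\bar f>0$. Take a cell where $|f|$ attains $\bar f$, and take $\theta$ within $\frac18$ of the direction of $f$ at that point. A useful sample in this cell has $-u_{k,\ge j}^Tf(t_k)\ge\bar f/2$. By \eqref{eq:nec} and \eqref{eq:loc},
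\[
\bar f/2\le\sigma_k+\sum_{i<j}|u_{k,i}|\,|z_i(t_k)|+O(La_j)\lesssim La_j .
\]
This completes the induction. \hfill$\square$

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

Write $\kappa=\kappa(c)$ and $l=l(c)$.

\textit{Part (a):} Apply Lemma~\ref{lem:cramer} to $\zeta=c^T\xi$, with the entries of $d$ and $z$ weighted by $1$ and $a_i$. For each $b\in(0,1)$, \eqref{eq:kappa} gives a relation $\zeta=\sum_iR_i\zeta_i$ with $|R_i|_b\lambda_i\le h^\kappa$. Only finitely many relations occur, so one polynomial $q$ with $q(0)=0$ serves in Lemma~\ref{lem:ode}(b) for all of them. For $b\le b_*=\min(T,\frac12)$, put
\[
H_b=\int\psi_b(t)\,c^T\xi(T-t)\,dt .
\]
The kernel $\psi_b-\psi_{b/2}$ annihilates the solutions of $q(\partial)f=0$. Use Lemma~\ref{lem:ode}(b) on $[T-b,T]$ and integrate the polynomial parts by parts. This gives
\[
|H_b-H_{b/2}|\lesssim\textstyle\sum_i|R_i|_b\lambda_i\lesssim h^\kappa .
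\]
Since $|\dot\xi|\lesssim1$ and $\int\psi_b=1$, we have $|c^T\xi(T)-H_b|\lesssim h\le h^\kappa$ for $b\le h$. If $l\ge1$, then $c\perp\mathcal V_{l-1}$, and \eqref{eq:mol} for the outputs $z_{\ge l}$ gives $|H_{b_*}|\lesssim a_l\le h^\kappa$. If $l=0$, the same bound is trivial, since $\kappa=0$. Summing over the $O(L)$ dyadic scales between $b_*$ and $h$ proves (a).

\textit{Part (b):} First suppose that $\kappa=\alpha_l$. Choose $g\in\mathcal V_l$ with $c^Tg\ne0$, and $F$ with $(A+BF)\mathcal V_l\subset\mathcal V_l$. Then $\xi(t)=a_le^{(A+BF)(t-T)}g$, $d=F\xi$ is a test trajectory of scale one, because $z_i=0$ for $i>l$ and $a_l\le a_i$ for $i\le l$.

Otherwise, let $(d,\beta)$ attain \eqref{eq:kappa}, and put $b=h^\beta$. Multiply $(\xi,d)$ by a common denominator of degree $\nu$ to obtain polynomial vectors $(\xi^*,d^*)$. Let $\Phi$ be smooth, supported in $[-1,1]$, and equal to $t^\nu$ near zero. Take the trajectory
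\begin{equation}\label{eq:bump}
\bigl(\xi^*(\partial)f,\ d^*(\partial)f\bigr),\qquad f(t)=h^\kappa b^\nu\,\Phi\Bigl(\frac{t-T}{b}\Bigr).
\end{equation}
Since $\deg c^T\xi^*=\nu$, its value $c^T\xi(T)$ is a fixed nonzero multiple of $h^\kappa$. A signal $\zeta$ with nonzero rational response $\zeta(d)$ satisfies $|\zeta^{(k)}|\lesssim h^\kappa b^{-\deg\zeta(d)-k}$, and the other signals vanish. As $\kappa=\phi_p(d,\beta)$, this gives \eqref{eq:test}, except for its last bound when $b<b_i$.

In that case, let $j$ be the first index with $\beta_j=\beta_i$. The relation for $z_i$ in Lemma~\ref{lem:dec}(c) has strictly proper coefficients. Hence $h^\kappa|z_i|_b\le(b/b_j)a_j=(b/b_i)a_i$, and so $|\dot z_i|\lesssim a_i/b_i$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:rep}}\label{app:rep}

We group restrictive samples into clusters at the scales $b_1,\dots,b_p$, show that the clusters are sparse, and repair the trajectory from the coarsest scale to the finest. Grouping defects by scale is a familiar device \cite{fs}. The specific point here is to measure how much of a constraint remains after one output has been adjusted.

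\subsection{Patterns and Clusters}

A \emph{$0$-pattern} is a sampling time. For $1\le j\le p$, a \emph{$j$-pattern} $\gamma$ is a nonempty list $\gamma_1,\dots,\gamma_r$ of $(j-1)$-patterns, called its children. Each child must begin after the previous one ends, by at most $2b_j$. Let $J(\gamma)$ be the smallest closed interval containing the times in $\gamma$.

We attach to each $j$-pattern a matrix $S(\gamma)\succeq0$, acting on $z_{>j}$, and a number $\tau(\gamma)$. For the $0$-pattern $t_k$, let
\[
S=u_ku_k^T/\tilde\sigma_k^2,\quad \tau=0,\quad \tilde\sigma_k=L^{p+2}\max(\sigma_k,h/L).
\]
For $j\ge1$, let
\begin{equation}\label{eq:rec}
\begin{gathered}
M=I+a_j^2\textstyle\sum_iS(\gamma_i),\qquad S(\gamma)=a_j^{-2}M',\\
\tau(\gamma)=\max\{b_j\|M\|^{1/2},\ \tau(\gamma_1),\dots,\tau(\gamma_r)\}.
\end{gathered}
\end{equation}
Here $M'\succeq I$ is the Schur complement, defined by $g^TM'g=\min_{\eta\in\R}(\eta,g)^TM(\eta,g)$. It is empty for $j=p$. Thus $S$ records the constraint left on the smoother outputs, and $\tau$ records the sensitivity to their variation in time.

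A $(j-1)$-pattern is \emph{active} if all its children are active and, in addition, $a_j^2\|S\|>1$ or $\tau>b_j$. The \emph{$0$-clusters} are all the sampling times. To form the \emph{$j$-clusters}, list the active $(j-1)$-clusters in time order and cut the list at every gap longer than $2b_j$.

\subsection{Sparsity of the Clusters}

Define $\Psi_j(M)=\|M\|^{(j-1)/2}(\det M)^{1/2}$. The next lemma is an inequality form of the symmetry of spherical functions \cite{helgason}. We prove it directly.

\begin{lemma}\label{lem:rot}
Let $j\ge1$, let $M\succ0$ have size at least two, and let $O$ be a uniformly random orthogonal matrix. Then $\mathbb E\,\Psi_{j+1}((OMO^T)')\lesssim\Psi_j(M)$, with a constant that depends only on $j$ and the size.
\end{lemma}
\begin{proof}
Equivalently, eliminate a uniformly random unit direction $e$ from $M$, leaving a form $M'$ on $e^\perp$. We have $\det M'=\det M/e^TMe$. Also, $\|M'\|^{j/2}\lesssim\mathbb E_g(g^TM'g)^{j/2}$ for a uniform unit vector $g\perp e$.

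Condition on the plane spanned by $e$ and $g$, and let $\mu_1\ge\mu_2$ be the eigenvalues of the form $M$ on that plane. Then $g^TM'g=\mu_1\mu_2/e^TMe$, and $e$ is uniform on the unit circle of the plane. Since $j\ge1$,
\[
\int_0^{2\pi}\frac{dt}{(\mu_1\cos^2t+\mu_2\sin^2t)^{(j+1)/2}}\lesssim\mu_1^{-1/2}\mu_2^{-j/2},
\]
by comparison with $\int_\R(\mu_1t^2+\mu_2)^{-(j+1)/2}dt$. The conditional mean of $(g^TM'g)^{j/2}(\det M')^{1/2}$ is therefore $\lesssim\mu_1^{(j-1)/2}(\det M)^{1/2}\le\Psi_j(M)$.
\end{proof}

Give an active $(j-1)$-pattern the weight
\[
\omega=\max\{\Psi_j(I+a_j^2S),\ \tau/b_j\}\ge1,
\]
and give an inactive one the weight zero. For a $j$-pattern, put $\Omega(\gamma)=\prod_i\omega(\gamma_i)$. Every $j$-cluster has $\Omega\ge1$. For $X,Y\succeq0$, both the norm and the determinant of $I+X+Y$ are at most the products of those of $I+X$ and $I+Y$. So, whenever $\Omega>0$,
\begin{equation}\label{eq:sub}
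\|M\|^{1/2}\le\Psi_j(M)\le\Omega,\qquad \tau(\gamma)\le b_j\Omega .
\end{equation}

Let $\mathbb E^*$ denote integration over the noise samples of a pattern, with each density replaced by its constant upper bound. It dominates the expectation, factors over disjoint patterns, and is rotation invariant. We claim that, for $1\le j<p$ and every $j$-pattern,
\begin{equation}\label{eq:step}
\mathbb E^*\omega(\gamma)\lesssim(b_j/b_{j+1})\,\mathbb E^*\Omega(\gamma).
\end{equation}

Let $\vartheta=a_{j+1}/a_j\le1$, so that $a_{j+1}^2S(\gamma)=\vartheta^2M'$. Suppose that $\gamma$ is active. If $\vartheta^2\|M'\|>1$, then $M'\succeq I$ gives $\Psi_{j+1}(I+\vartheta^2M')\lesssim\vartheta^{j+1}\Psi_{j+1}(M')$. Otherwise, $\Psi_{j+1}(I+\vartheta^2M')\lesssim1<\tau/b_{j+1}$. In both cases, \eqref{eq:bal} and \eqref{eq:sub} give
\[
\omega(\gamma)\lesssim(b_j/b_{j+1})\bigl(\Psi_{j+1}(M')+\Omega\bigr)\mathbf 1_{\Omega>0}.
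\]
Now apply a common orthogonal map to coordinates $j,\dots,p$ of all the $u_k$ in $\gamma$. This commutes with the elimination of coordinates $1,\dots,j-1$. It therefore conjugates $M$ and leaves the weights of the children unchanged. Averaging over the map and using Lemma~\ref{lem:rot} and \eqref{eq:sub} proves \eqref{eq:step}.

Put $\varepsilon=L^{-p-1}$. We show by induction on $j=1,\dots,p$ that, for each starting time,
\begin{align}
\sum_{(j-1)\text{-patterns}}\mathbb E^*\omega&\lesssim\varepsilon h/b_j,\label{eq:c1}\\
\sum_{j\text{-patterns with $r$ children}}\mathbb E^*\Omega&\le(K\varepsilon)^rh/b_j .\label{eq:c2}
\end{align}
A $0$-pattern has $\omega\le\sqrt2\,a_1/\tilde\sigma_k$. Integrating over $\sigma_k$ and using $a_1=h/b_1$ gives \eqref{eq:c1} for $j=1$. Each child after the first has at most $2b_j/h$ possible starting times, so \eqref{eq:c1} implies \eqref{eq:c2}. Summing \eqref{eq:c2} over $r$ and using \eqref{eq:step} gives \eqref{eq:c1} for $j+1$.

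It follows that, with probability $1-O(1/L)$, the following hold for all $k$ and $1\le j\le p$.
\begin{enumerate}
\item[(G1)] $\sigma_k\ge h/L$.
\item[(G2)] Every $j$-cluster has at most $L$ children. Hence its interval has length $\lesssim L^jb_j$.
\item[(G3)] Every $j$-cluster is farther than $2b_j$ from $0$ and $T$. There are no $j$-clusters if $b_j=1$.
\item[(G4)] Every $j$-cluster has $\tau\le1$.
\end{enumerate}
Indeed, (G1) follows from a union bound. By \eqref{eq:c2}, (G2) fails with probability $\lesssim h^{-1}(K\varepsilon)^L\lesssim h$. Given (G2), a cluster violating (G3) starts at one of $O(L^jb_j/h)$ fixed times, which has probability $\lesssim L^p\varepsilon$. A cluster violating (G4) has $\Omega>1/b_j$ by \eqref{eq:sub}, which has probability $\lesssim\varepsilon$ by Markov's inequality.

\subsection{Repair}

Assume (G1)--(G4), and start from a test trajectory of scale $b$. For $j=p,p-1,\dots,1$, we add one correction for each $j$-cluster $\gamma$. It is supported in $J^+$, the $b_j$-neighborhood of $J(\gamma)$. For fixed $j$, these neighborhoods are disjoint and lie inside $(0,T)$, so the endpoints never change. Each correction at step $j$ will satisfy
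\begin{equation}\label{eq:cor}
\begin{gathered}
|d|\lessapprox1,\qquad |z_i^{(k)}|\lessapprox a_ib_j^{-k}\quad(i\le j),\\
|z_i|\lessapprox a_jb_j,\qquad |\dot z_i|\lessapprox a_j\quad(i>j).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:dec}(a), the current trajectory then always has $|d|\lessapprox1$ and $|z_i|\lessapprox a_i$. We maintain the following invariant before step $j$:
\begin{equation}\label{eq:inv}
z_{>j}^TS(\gamma)z_{>j}\lessapprox1\ \text{ on }J(\gamma),\ \text{for every $j$-cluster }\gamma .
\end{equation}
It is vacuous for $j=p$.

\textit{Construction of a correction:} Let $\gamma$ be a $j$-cluster with matrix $M$, and fix $t_*\in J(\gamma)$. Choose $\eta$ so that $g=(\eta,z_{>j}(t_*))$ minimizes $g^TMg$. By \eqref{eq:rec} and \eqref{eq:inv}, $g^TMg\lessapprox a_j^2$. Since $M\succeq I$, also $|\eta|\lessapprox a_j$.

On $J^+$, the current trajectory has $|z_j^{(k)}|\lessapprox a_jb_j^{-k}$. For the earlier corrections, this follows from \eqref{eq:cor}. For the test trajectory, it follows from \eqref{eq:test} if $b\ge b_j$. If $b<b_j$, the test trajectory vanishes on $J^+$ by (G3).

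By (G3), $\beta_j>0$. Clear the denominators in the rational input and responses of Lemma~\ref{lem:dec}(b), obtaining polynomial vectors $(\xi^*,d^*,z^*)$. Let $\nu=\deg z_j^*$. Solve $z_j^*(\partial)f=\eta-z_j$ on $J^+$ with zero initial data. By (G2), $J^+$ has length $\lessapprox b_j$, so
\[
|f^{(k)}|\lessapprox a_jb_j^{\nu-k}.
\]
For $k<\nu$ this follows from the convolution formula, and for $k\ge\nu$ by differentiating the equation. Take a smooth cutoff $\chi$ that equals one near $J(\gamma)$, is supported in $J^+$, and has $|\chi^{(k)}|\lesssim b_j^{-k}$. Add the trajectory $(\xi^*(\partial)(\chi f),d^*(\partial)(\chi f))$. Lemma~\ref{lem:dec}(b) gives \eqref{eq:cor}, and the new output has $z_j=\eta$ near $J(\gamma)$.

\textit{Preservation of the invariant:} On $J(\gamma)$, write the new output as $z_{\ge j}=g+\Delta$, where $\Delta_j=0$. We show that $\|M\|^{1/2}|\Delta_l|\lessapprox a_j$ for each $l>j$. The correction just added contributes $\lessapprox a_jb_j$ to $\Delta_l$. The remainder is the variation of the old $z_l$ over an interval of length $\lessapprox b_j$.

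\textit{Case 1:} $\gamma$ is a descendant of an $l$-cluster. Then step $l$ made $z_l$ constant on $J(\gamma)$, and later corrections gave it slope $\lessapprox a_j$ by \eqref{eq:cor}. Hence $|\Delta_l|\lessapprox a_jb_j$. The claim follows from $b_j\|M\|^{1/2}\le\tau(\gamma)\le1$.

\textit{Case 2:} Otherwise, $\gamma$ or one of its ancestors is an inactive $i$-cluster with $j\le i<l$. Since $\tau$ does not decrease from child to parent, $\tau(\gamma)\le b_{i+1}\le b_l$. By \eqref{eq:test} and \eqref{eq:cor}, the old $z_l$ has slope $\lessapprox a_l/b_l+a_j\lesssim a_j/b_l$. Hence $|\Delta_l|\lessapprox a_jb_j/b_l$. The claim follows from $b_j\|M\|^{1/2}\le b_l$.

Therefore $z_{\ge j}^TMz_{\ge j}\lessapprox a_j^2$ on $J(\gamma)$. By \eqref{eq:rec}, this gives \eqref{eq:inv} at level $j-1$ for every child of $\gamma$, and so for every active $(j-1)$-cluster. An inactive $(j-1)$-cluster has $a_j^2\|S\|\le1$, so its inequality follows from $|z_{\ge j}|\lessapprox a_j$.

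After the last step, \eqref{eq:inv} at level zero reads $|u_k^Tz(t_k)|\lessapprox\tilde\sigma_k$. By (G1), $\tilde\sigma_k=L^{p+2}\sigma_k$, and the proposition follows. \hfill$\square$

\end{document}
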